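# Optimal smoothing for coordinate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent can be applied to a nonsmooth convex function after replacing it by a uniform approximation whose gradient is Lipschitz along coordinates. We ask how small the coordinate Lipschitz constants can be, for a given function and a given accuracy. For every finite convex function we identify an exactly optimal approximation, and we show that the best constants are determined, within a factor of 8, by the ε-subdifferentials taken one at a time. We then prove that the only obstruction to smoothing is a separable one, namely a weighted $\ell_1$ norm lying below the function on an affine coordinate subspace. In dimension $n$ this criterion is accurate within a factor $(\ln n)^{2+o(1)}$, and the exponent 2 is sharp. We also derive nearly optimal sampling weights and a nearly optimal choice of basis.

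**Keywords:** Convex optimization, smoothing, coordinate descent, martingales, shattering dimension.

## 1 Introduction

We consider the problem
$$F^*=\min_{x\in\mathbb R^n}F(x),$$
where $F:\mathbb R^n\to\mathbb R$ is convex, but need not be differentiable or separable. Chorobura and Necoara [1] solve it by running random coordinate descent on a convex approximation $G$ whose gradient has block coordinate Lipschitz constants $L_1,\dots,L_N$. Suppose that
$$F-\varepsilon\le G\le F. \tag{1}$$
Then the accelerated method of [4] satisfies, by [1, Theorem 6],
$$\mathbb E F(x_k)-F^*\le \frac{2R^2}{k^2}\Big(\sum_i\sqrt{L_i}\Big)^2+\varepsilon, \tag{2}$$
where $R$ is the distance from $x_0$ to a minimizer of $G$. The constants $L_i$ are computed in [1] for several particular constructions. This raises a question: *which constants are possible for a given $F$ and $\varepsilon$, and what feature of $F$ prevents smaller ones?*

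One obstruction is easy to see. The separable function $\sum_i t_i|x_i|$ requires $\varepsilon\ge\frac12\sum_i t_i^2/L_i$. We show that, up to logarithms, every obstruction is of this kind.

*Previous work.* Smoothing was developed for gradient methods in [2, 6] and combined with coordinate descent in [1, 4, 5]. These papers bound the constants of specific approximations. Samakhoana and Grimmer characterize the optimal smoothings of sublinear functions for the Euclidean Lipschitz constant of the full gradient [7]. They also prove that log-sum-exp is nearly optimal for the maximum function [8]. Xin and Deng find the optimal smoothing of scalar power functions [9]. We know of no such characterization for general convex functions and coordinate-wise constants.

Several of our tools come from other areas. Defining an extremal function by a supremum over martingales goes back to Pisier [10] and Burkholder [11], and was used in [12] to construct regularizers for online learning. Large Rademacher averages are related to coordinate copies of $\ell_1$ by Elton [13], Mendelson and Vershynin [14], and Rudelson and Vershynin [15]. There the coordinates are fixed in advance, while we need to choose them adaptively. Adaptive averages are studied in [16], and adaptive and ordinary shattering on finite domains are compared in [17].

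*Contributions.* Our main results are the following.

(i) We give a formula for the smallest error in (1), and an approximation that attains it (Theorem 1).

(ii) We prove that smoothability is a local property. The best constants can be read from the individual sets $\partial_\varepsilon F(x)$, with a loss that does not depend on the dimension (Theorem 2).

(iii) For blocks of size one, we show that weighted $\ell_1$ norms on coordinate subspaces determine the best constants within a factor $O((\ln n)^2(\ln\ln n)^3)$ (Theorem 3). A factor of order $(\ln n)^2$ is unavoidable (Theorem 4).

(iv) Up to logarithms, we determine the best value of $\sum_i\sqrt{L_i}$ in (2), and the best constant of a norm over all orthonormal bases. For $\|Ax\|_1$ we show that a weighted Huber function is optimal within $\pi/2$.

In (iii), ordinary chaining with the sup-norm covering estimate of [15] would lose $(\ln n)^{3+o(1)}$. We reach the sharp exponent by letting all scales share the entropy of one coordinate index, which is at most $\ln n$.

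| Function | Criterion or construction | Loss | Result |
|---|---|---|---|
| Convex, any blocks | Coordinate envelope | None | Thm 1 |
| Convex, any blocks | ε-subdifferentials | 8 | Thm 2 |
| Convex, single coordinates | Weighted $\ell_1$ minorants | $(\ln n)^{2+o(1)}$ | Thms 3, 4 |
| Norm, best basis | Mean width | polylog $n$ | Cor 2 |
| $\Vert Ax\Vert_1$ | Weighted Huber function | $\pi/2$ | Cor 3 |

Condition (1) is the case of [1, Assumption 1] in which the operators $\mathcal B$ and $\mathcal C$ are the identity. Some restriction on these operators is needed for the question to make sense. Otherwise the constant function $F^*$ is admissible, with $\mathcal B$ returning a minimizer. Our results concern which approximations exist, and we do not bound the cost of evaluating the optimal one.

*Content.* Section 2 constructs the optimal approximation and Section 3 proves the local criterion. Section 4 treats separable obstructions. Section 5 gives the consequences for coordinate descent.

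### 1.1 Preliminaries

Split $x=\sum_{i=1}^N U_ix^{(i)}$ into blocks $x^{(i)}\in\mathbb R^{n_i}$, where $U_i$ is the coordinate embedding of block $i$. A vector $U_ih$ is called a *block vector*. The norm $\|\cdot\|$ is Euclidean, and for $L\in(0,\infty)^N$ we put $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|^2$. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1.** The class $\mathcal S(L)$ consists of the differentiable convex functions $G$ such that
$$\|U_i^T(\nabla G(x+U_ih)-\nabla G(x))\|\le L_i\|h\|\qquad\forall x,h,i. \tag{3}$$
The *smoothing gap* $e_F(L)\in[0,\infty]$ is the infimum of all $\varepsilon$ for which some $G\in\mathcal S(L)$ satisfies (1). The best common constant is
$$L_F(\varepsilon)=\inf\{\lambda>0:\ e_F(\lambda\mathbf 1)\le\varepsilon\}.$$

With or without convexity, (3) implies
$$G(x+v)\le G(x)+\langle\nabla G(x),v\rangle+\tfrac12\|v\|_L^2\quad\text{for every block vector }v. \tag{4}$$

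**Lemma 1.** *Let $G:\mathbb R^n\to\mathbb R$ be convex and $r>0$. If $G(x+v)+G(x-v)-2G(x)\le\|v\|_L^2$ for all $x$ and all block vectors with $\|v\|_L\le r$, then $G\in\mathcal S(L)$.*

The proof is in the appendix.

The support function of a compact set $K$ is $\sigma_K(z)=\max_{y\in K}\langle y,z\rangle$. For $\varepsilon>0$, the set
$$\partial_\varepsilon F(x)=\{y:\ F(x+z)\ge F(x)+\langle y,z\rangle-\varepsilon\ \ \forall z\}$$
is nonempty, compact and convex. Its support function is [19, Section 23]
$$\sigma_{\partial_\varepsilon F(x)}(z)=\inf_{\lambda>0}\frac{F(x+\lambda z)-F(x)+\varepsilon}{\lambda}. \tag{5}$$

**Definition 2.** A *walk* is a finite sum $M=\sum_{s=1}^T\xi_sv_s$, where the $\xi_s$ are independent uniform signs and each $v_s$ is a block vector determined by $\xi_1,\dots,\xi_{s-1}$. Its partial sums are denoted by $M_s$.

Both the block and the step may depend on the past, and zero steps are allowed. Every walk satisfies $\mathbb EM=0$ and $\mathbb E\|M\|_L^2=\mathbb E\sum_s\|v_s\|_L^2$.

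## 2 The coordinate envelope

We define the *coordinate envelope* of $F$ by
$$F^L(x)=\sup_M\ \mathbb E\Big[F(x+M)-\tfrac12\|M\|_L^2\Big], \tag{6}$$
where the supremum runs over all walks.

**Theorem 1.** *For every convex $F:\mathbb R^n\to\mathbb R$,*
$$e_F(L)=\sup_x\big(F^L(x)-F(x)\big). \tag{7}$$
*If this number is finite, then $F^L$ is the smallest member of $\mathcal S(L)$ above $F$, and $G=F^L-e_F(L)$ satisfies (1) with $\varepsilon=e_F(L)$. Formula (7) remains true if (6) is restricted to steps with $\|v_s\|_L\le r$, for any fixed $r>0$.*

*Proof.* Let $H\ge F$ satisfy (3). Applying (4) at each step of a walk gives
$$\mathbb EF(x+M)\le\mathbb EH(x+M)\le H(x)+\tfrac12\mathbb E\|M\|_L^2.$$
Hence $F^L\le H$. If $G\in\mathcal S(L)$ satisfies (1), we may take $H=G+\varepsilon$. This shows that the right side of (7) is at most $e_F(L)$.

Conversely, suppose that the right side is finite. Then $F^L$ is finite, and it is convex as a supremum of convex functions. The zero walk gives $F^L\ge F$. Consider walks that start with $\xi_1v$ and then continue with one of two arbitrary walks, according to the sign $\xi_1$. They give
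$$F^L(x)\ge\tfrac12F^L(x+v)+\tfrac12F^L(x-v)-\tfrac12\|v\|_L^2.$$
By Lemma 1, $F^L\in\mathcal S(L)$. Subtracting $\sup(F^L-F)$ yields the required approximation. Both parts of the argument apply unchanged to walks with steps of length at most $r$. ∎

The first part of the proof does not use convexity of $H$. Thus nonconvex approximations cannot reduce the gap.

For Lipschitz $F$, the same argument applies to a centered Gaussian vector $Z$ with independent coordinates, added one coordinate at a time. It gives
$$\mathbb EF(Z)-F(0)-\tfrac12\mathbb E\|Z\|_L^2\le e_F(L). \tag{8}$$

## 3 A local criterion

A walk in (6) may visit many regions where $F$ is nonsmooth. We now show that these regions can be examined separately. Define
$$D_L(K)=\sup_{M\ne0}\frac{(\mathbb E\sigma_K(M))^2}{\mathbb E\|M\|_L^2},\qquad D_F(L,\varepsilon)=\sup_xD_L(\partial_\varepsilon F(x)).$$
Note that $\mathbb E\sigma_K(M)\ge0$ by Jensen's inequality.

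**Theorem 2.** *Let $D=D_F(L,\varepsilon)$. If $e_F(L)\le\varepsilon$, then $D\le4\varepsilon$. If $D<\varepsilon/2$, then $e_F(L)\le2D$. In particular,*
$$\frac{D_F(\mathbf 1,\varepsilon)}{4\varepsilon}\le L_F(\varepsilon)\le\frac{2D_F(\mathbf 1,\varepsilon)}{\varepsilon}. \tag{9}$$

*Proof.* Suppose that $e_F(L)\le\varepsilon$, and let $K=\partial_\varepsilon F(x)$. For every walk $M$ and every $\lambda>0$, Theorem 1 gives
$$\lambda\,\mathbb E\sigma_K(M)-\varepsilon\le\mathbb EF(x+\lambda M)-F(x)\le\varepsilon+\tfrac{\lambda^2}2\mathbb E\|M\|_L^2.$$
Optimizing in $\lambda$ proves $D\le4\varepsilon$.

Now suppose that $D<\varepsilon/2$. Choose $\theta\in(2D,\varepsilon)$ and $r>0$ with $\theta+2r\sqrt D<\varepsilon$. By Theorem 1, it suffices to prove
$$\mathbb E\big[F(x+M)-\tfrac12\|M\|_L^2\big]-F(x)\le2D \tag{10}$$
for all $x$ and all walks with $\|v_s\|_L\le r$. We use induction on the number $T$ of steps. The case $T=0$ is trivial.

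Fix $x$ and $y\in\partial F(x)$. Put $K=\partial_\varepsilon F(x)$ and
$$B(z)=F(x+z)-F(x)-\langle y,z\rangle,\qquad w(z)=\sigma_K(z)-\langle y,z\rangle.$$
Both functions are nonnegative, and $w$ is sublinear. By (5), $w(z)=\inf_{\lambda>0}(B(\lambda z)+\varepsilon)/\lambda$. The quotient is at least $\varepsilon$ for $\lambda\le1$, and at least $B(z)$ for $\lambda\ge1$. Therefore
$$w(z)\ge\min\{\varepsilon,B(z)\}. \tag{11}$$

Let $\tau\ge 1$ be the first $s$ with $w(M_s)\ge\theta$, or $\tau=T$ if there is none. Each step satisfies
$$w(\pm v_s)\le w(v_s)+w(-v_s)=\sigma_K(v_s)+\sigma_K(-v_s)\le2r\sqrt D.$$
So $w(M_\tau)<\varepsilon$, and (11) gives $B(M_\tau)\le w(M_\tau)$.

Condition on the signs up to time $\tau$. If $\tau<T$, then $M-M_\tau$ is a walk with fewer than $T$ steps. By the induction hypothesis at the point $x+M_\tau$, the conditional expectation of
$$F(x+M)-F(x+M_\tau)-\tfrac12\|M-M_\tau\|_L^2$$
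is at most $2D<\theta\le w(M_\tau)$. If $\tau=T$, this expression is zero, and so again at most $w(M_\tau)$.

The stopped sum $M_\tau$ is itself a walk. With $u^2=\mathbb E\|M_\tau\|_L^2$, the left side of (10) is therefore at most
$$\mathbb EB(M_\tau)+\mathbb Ew(M_\tau)-\tfrac12u^2\le2\sqrt D\,u-\tfrac12u^2\le2D.$$
This proves (10). Finally, (9) follows from $D_F(\lambda\mathbf 1,\varepsilon)=D_F(\mathbf 1,\varepsilon)/\lambda$. ∎

## 4 Separable obstructions

From now on all blocks have size one. We assume $n\ge16$, which can be arranged by adding dummy variables, and we write $\kappa=\ln\ln n\ge1$.

**Definition 3.** A vector $t\in\mathbb R_+^n$ is an *ε-kink* of $F$ if there exist $x,c\in\mathbb R^n$ such that
$$F(x+h)\ge F(x)+\langle c,h\rangle+\sum_it_i|h_i|-\varepsilon\quad\text{whenever }\operatorname{supp}h\subseteq\operatorname{supp}t. \tag{12}$$
We denote by $Q_F(L,\varepsilon)$ the supremum of $\sum_it_i^2/L_i$ over all ε-kinks.

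Our aim is to compare $D_F$ with $Q_F$. We say that a set $K$ *$t$-shatters* $S\subseteq\{1,\dots,n\}$ if there is $c\in\mathbb R^S$ with the following property: for each $\eta\in\{\pm1\}^S$, some $y\in K$ satisfies $\eta_i(y_i-c_i)\ge t$ for all $i\in S$. In that case
$$\sigma_K(h)\ge\langle c,h\rangle+t\|h\|_1\quad\text{whenever }\operatorname{supp}h\subseteq S. \tag{13}$$

**Assumption 1.** The set $K\subset\mathbb R^n$ is nonempty and compact, and $|S|t^2\le1$ whenever $K$ $t$-shatters $S$ with $t>0$.

Taking $|S|=1$ shows that such a set has $\ell_\infty$ diameter at most 2.

### 4.1 A covering estimate

For a probability vector $\mu$ with all $\mu_i\ge1/(3n)$, consider the Orlicz norm
$$|z|_\mu=\inf\Big\{a>0:\ \sum_i\mu_i e^{z_i^2/a^2}\le2\Big\}.$$
It satisfies
$$\tfrac12|z|_\mu\le\|z\|_\infty\le\sqrt{2\ln n}\,|z|_\mu. \tag{14}$$
The next lemma adapts the splitting and counting argument of [14, 15] to this norm.

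**Lemma 2.** *Let Assumption 1 hold. For every such $\mu$ and every integer $j\ge0$, the set $K$ can be partitioned into at most $\exp(C\kappa^34^j)$ sets of $|\cdot|_\mu$-diameter at most $t_j=4\cdot2^{-j}$.*

*Proof.* The case $j=0$ follows from (14). By induction, it suffices to split any $K'\subseteq K$ of diameter at most $2t$ into at most $\exp(C\kappa^3/t^2)$ sets of diameter at most $t$.

Let $q$ run through $1,2,4,\dots$, up to the first power of two larger than $\ln(6n)$. There are $O(\kappa)$ such values. Put $\rho_q=t\sqrt q/10$, and call $y,y'$ *$q$-apart* if
$$\mu\{i:|y_i-y_i'|>\rho_q\}>e^{-q}.$$
We claim that every finite set $A\subseteq K'$ of pairwise $q$-apart points satisfies
$$\ln|A|\le\frac{C\kappa^2}{t^2}\Big(1+\frac\kappa q\Big). \tag{15}$$
Steps 1–3 prove the claim. We may assume $|A|\ge2$.

*Step 1: sampling.* Draw $m=\lceil16e^q\ln|A|\rceil$ indices independently from $\mu$. By the Chernoff bound, a given pair differs by more than $\rho_q$ on fewer than $me^{-q}/2$ draws with probability at most $|A|^{-2}$. Hence we can fix a list of $m$ indices on which every pair has at least $me^{-q}/2$ such differences. Let $I$ be the set of indices in this list.

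*Step 2: splitting.* Put $k=\lceil\log_2(2q+4)\rceil\le C\kappa$ and $\delta=\rho_q/(2k+2)$. Consider pairs $(S,c)$ with $S\subseteq I$ and $c\in(\delta\mathbb Z)^S$. Say that $A'\subseteq A$ *cuts* $(S,c)$ if, for every $S'\subseteq S$, some $y\in A'$ satisfies $y_i\ge c_i+\delta$ on $S'$ and $y_i\le c_i$ on $S\setminus S'$. Let $\nu(A')$ be the number of pairs cut by $A'$, including the empty pair. We prove by induction that
$$\nu(A')\ge|A'|^{1/2}\quad\text{for all nonempty }A'\subseteq A. \tag{16}$$

This is clear for singletons. Otherwise, let $y,y'$ be independent and uniform in $A'$. They are distinct with probability at least $1/2$. By Step 1, some $i\in I$ therefore satisfies
$$\mathbb P(|y_i-y_i'|>\rho_q)\ge e^{-q}/4.$$
Let $a$ be a median of $y_i$. One of the events $y_i>a+\rho_q/2$ and $y_i<a-\rho_q/2$ has probability at least $e^{-q}/16$. By symmetry, assume it is the first.

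Let $b_0$ be the smallest point of $\delta\mathbb Z$ with $b_0\ge a$. Put $b_l=b_0+l\delta$ and $\pi_l=\mathbb P(y_i>b_l)$. Then
$$\pi_0\le\tfrac12,\qquad\pi_k\ge e^{-q}/16\ge2^{-2^k}.$$
Consequently $\pi_{l+1}\ge\pi_l^2$ for some $l<k$. The sets $A_-=\{y\in A':y_i\le b_l\}$ and $A_+=\{y\in A':y_i>b_{l+1}\}$ are nonempty and disjoint, and
$$|A_-|^{1/2}+|A_+|^{1/2}\ge\big(\sqrt{1-\pi_l}+\pi_l\big)|A'|^{1/2}\ge|A'|^{1/2}.$$

Every pair cut by $A_-$ or $A_+$ is cut by $A'$. A pair cut by both cannot contain the index $i$. Adding $i$ to it, with level $b_l$, gives a pair cut by $A'$ and by neither of $A_\pm$. This map is injective, so $\nu(A')\ge\nu(A_-)+\nu(A_+)$. This proves (16).

*Step 3: counting.* If $A$ cuts $(S,c)$, then $K$ $(\delta/2)$-shatters $S$. Thus
$$|S|\le d:=4/\delta^2\le C\kappa^2/(qt^2).$$
By (14), each coordinate ranges over an interval of length at most $2t\sqrt{2\ln n}$ on $K'$, so it has at most $C\ln n$ possible levels $c_i$. There are therefore $P\le Cm\ln n$ possible combinations of an index and a level, and
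$$\nu(A)\le\sum_{s\le d}\binom Ps\le\big(e(1+P/d)\big)^d.$$
Set $X=(\ln|A|)/d$. Using (16) and $m\le17e^q\ln|A|$, we obtain
$$X/2\le C(q+\kappa)+\ln(1+X).$$
Hence $X\le C(q+\kappa)$, which proves (15).

*Step 4: the partition.* For each $q$, choose a maximal set $A_q\subseteq K'$ of pairwise $q$-apart points. Assign to each $y\in K'$ a point of $A_q$ from which it is not $q$-apart. Group together the points that have the same assignments for all $q$. Summing (15) over $q$ shows that there are at most $\exp(C\kappa^3/t^2)$ groups.

If $z$ is the difference of two points in one group, then $\mu\{i:|z_i|>2\rho_q\}\le2e^{-q}$ for every $q$. For the largest $q$ this set is empty, because $2e^{-q}<1/(3n)$. Therefore
$$\sum_i\mu_i\big(e^{z_i^2/t^2}-1\big)\le e^{0.04}-1+\sum_q2e^{-q}\big(e^{0.08q}-1\big)<1.$$
Thus $|z|_\mu\le t$. ∎

### 4.2 Adaptive walks

The coordinates visited by a walk are random, so no fixed $\mu$ describes them. We update $\mu$ from scale to scale, and the total cost of the updates telescopes. For a different combination of chaining and information inequalities, see [18].

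**Lemma 3.** *Under Assumption 1,*
$$D_{\mathbf 1}(K)\le\Lambda_n:=C(\ln n)^2(\ln\ln n)^3.$$

*Proof.* Let $M$ be a walk and $V=\sum_s\|v_s\|^2$. Assume first that $V\le1$ surely. Appending a step $\sqrt{1-V}\,e_1$ does not decrease $\mathbb E\sigma_K(M)$, so we may assume $V=1$. Then $\pi_i=\sum_s(v_s)_i^2$ defines a random probability vector $\pi$.

Each $v_s$ has at most one nonzero coordinate, and $\cosh a\le e^{a^2/2}$. Hence, for fixed $z$,
$$\mathbb E\exp\Big(\langle z,M\rangle-\tfrac12\sum_i\pi_iz_i^2\Big)\le1.$$
Suppose that a random vector $\Delta$ takes at most $e^b$ values. Sum this inequality over the values of $\lambda\Delta$, apply Jensen's inequality, and optimize in $\lambda>0$. The result is
$$\mathbb E\langle\Delta,M\rangle\le\Big(2b\ \mathbb E\sum_i\pi_i\Delta_i^2\Big)^{1/2}. \tag{17}$$

Choose a random $Y\in K$ with $\langle Y,M\rangle=\sigma_K(M)$, and a fixed $Z_0\in K$. We construct $Z_1,Z_2,\dots$ recursively, using the notation
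$$p_j=\mathbb E[\pi\mid Z_0,\dots,Z_j],\qquad p_{-2}=p_{-1}=p_0,\qquad\mu_j=\tfrac13\big(p_{j-1}+p_{j-2}+\tfrac1n\mathbf 1\big).$$
The values of $Z_0,\dots,Z_{j-1}$ determine $\mu_j$. For each such tuple of values, take the partition of Lemma 2 for $\mu_j$ and $j$, and fix one point in each cell. Let $Z_j$ be the chosen point of the cell containing $Y$.

Then $|Y-Z_j|_{\mu_j}\le t_j$ for all $j\ge0$. The tuple $(Z_0,\dots,Z_j)$ takes at most $\exp(C\kappa^34^j)$ values, and so does $\Delta_j=Z_j-Z_{j-1}$.

For $j\ge1$, both $\mu_j$ and $\mu_{j-1}$ dominate $p_{j-2}/3$. Moreover,
$$\frac{\Delta_j}{3t_j}=\frac13\cdot\frac{Z_j-Y}{t_j}+\frac23\cdot\frac{Y-Z_{j-1}}{t_{j-1}}.$$
Convexity of $a\mapsto e^{a^2}$ therefore gives
$$\sum_ip_{j-2,i}\exp\big(\Delta_{j,i}^2/(9t_j^2)\big)\le6.$$
We now use the Gibbs inequality $\sum_ip_ia_i\le\mathrm{KL}(p\|p')+\ln\sum_ip_i'e^{a_i}$, where KL is relative entropy. It yields
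$$\sum_ip_{j,i}\Delta_{j,i}^2\le9t_j^2\big(\ln6+\mathrm{KL}(p_j\|p_{j-2})\big). \tag{18}$$

Let $H_j\in[0,\ln n]$ be the expected Shannon entropy of $p_j$. Since $(p_j)$ is a martingale,
$$\mathbb E\,\mathrm{KL}(p_j\|p_{j-2})=H_{j-2}-H_j.$$
Since $\Delta_j$ is determined by $Z_0,\dots,Z_j$, the left side of (18) has expectation $\mathbb E\sum_i\pi_i\Delta_{j,i}^2$. Thus (17) gives
$$\mathbb E\langle\Delta_j,M\rangle\le C\kappa^{3/2}(1+H_{j-2}-H_j)^{1/2}.$$

Take $J=\lceil\log_2n\rceil$. The differences $H_{j-2}-H_j$ sum to at most $2\ln n$. By the Cauchy–Schwarz inequality,
$$\sum_{j=1}^J\mathbb E\langle\Delta_j,M\rangle\le C\kappa^{3/2}\sqrt{J(J+2\ln n)}\le C\kappa^{3/2}\ln n.$$
Also $\mathbb E\langle Z_0,M\rangle=0$. From (14) and $\mathbb E\|M\|_1\le\sqrt n$ we get $\mathbb E\langle Y-Z_J,M\rangle\le t_J\sqrt{2n\ln n}\le C$. We conclude that
$$\mathbb E\sigma_K(M)\le W:=C\kappa^{3/2}\ln n\qquad\text{if }V\le1\text{ surely}. \tag{19}$$

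Finally, let $M$ be any nonzero walk, scaled so that $\mathbb EV=1$. The sum $V_s=\sum_{l\le s}\|v_l\|^2$ is known before $\xi_s$ is drawn. Let $M^{[0]}$ collect the steps with $V_s\le1$. For $j\ge1$, let $M^{[j]}$ collect those with $4^{j-1}<V_s\le4^j$.

For $j\ge1$, the walk $M^{[j]}$ vanishes unless $V>4^{j-1}$. On that event, condition on the signs preceding the first $s$ with $V_s>4^{j-1}$, and apply (19) to $2^{-j}M^{[j]}$. Sublinearity of $\sigma_K$ and Markov's inequality give
$$\mathbb E\sigma_K(M)\le W\Big(1+\sum_{j\ge1}2^j\,\mathbb P(V>4^{j-1})\Big)\le5W.\qquad∎$$

### 4.3 The characterization and its sharpness

**Theorem 3.** *For every convex $F:\mathbb R^n\to\mathbb R$, every $L$ and every $\varepsilon>0$,*
$$Q_F(L,\varepsilon)\le D_F(L,\varepsilon)\le\Lambda_nQ_F(L,\varepsilon).$$
*Consequently, for the existence of $G\in\mathcal S(L)$ satisfying (1), the condition $Q_F(L,\varepsilon)\le4\varepsilon$ is necessary and the condition $Q_F(L,\varepsilon)<\varepsilon/(2\Lambda_n)$ is sufficient. In particular,*
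$$\frac{Q_F(\mathbf 1,\varepsilon)}{4\varepsilon}\le L_F(\varepsilon)\le\frac{2\Lambda_nQ_F(\mathbf 1,\varepsilon)}{\varepsilon}.$$

*Proof.* After rescaling the coordinates we may assume $L=\mathbf 1$. Let $t$ be an ε-kink at $x$, and let $K=\partial_\varepsilon F(x)$. By (5) and (12),
$$\sigma_K(h)\ge\langle c,h\rangle+\sum_it_i|h_i|\quad\text{whenever }\operatorname{supp}h\subseteq\operatorname{supp}t.$$
The walk $M=\sum_i\xi_it_ie_i$ then gives $D_{\mathbf 1}(K)\ge\sum_it_i^2$. This proves the first inequality.

For the second, let $Q>Q_F(\mathbf 1,\varepsilon)$ and $K=\partial_\varepsilon F(x)$ for an arbitrary $x$. If $K$ $t$-shatters $S$, then (13) shows that $t\mathbf 1_S$ is an ε-kink. So $|S|t^2\le Q$. Hence $K/\sqrt Q$ satisfies Assumption 1, and Lemma 3 gives $D_{\mathbf 1}(K)\le\Lambda_nQ$. The remaining statements follow from Theorems 1 and 2. ∎

**Theorem 4.** *For $n=2^J$ there is a norm $F$ on $\mathbb R^n$ such that, for every $\varepsilon>0$,*
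$$Q_F(\mathbf 1,\varepsilon)\le49\qquad\text{and}\qquad L_F(\varepsilon)\ge\frac{(J+1)^2}{8\varepsilon}.$$
*Thus the exponent 2 of $\ln n$ in Theorem 3 cannot be lowered.*

*Proof.* Let $\mathcal I_j$ be the partition of $\{1,\dots,n\}$ into $2^j$ consecutive intervals of equal length. Define
$$F(x)=\sum_{j=0}^J2^{-j/2}\sum_{I\in\mathcal I_j}\Big|\sum_{i\in I}x_i\Big|.$$
By (5), $F$ is the support function of $\partial_\varepsilon F(0)$. Khintchine's inequality $\mathbb E|\sum_{i\in I}\xi_i|\ge\sqrt{|I|/2}$ gives
$$\mathbb EF\Big(\sum_i\xi_ie_i\Big)\ge(J+1)\sqrt{n/2}.$$
Hence $D_F(\mathbf 1,\varepsilon)\ge(J+1)^2/2$, and (9) proves the bound on $L_F$.

Let $t$ be an ε-kink with support $S$. Apply (12) to $\pm\lambda h$, add the two inequalities, divide by $2\lambda$ and let $\lambda\to\infty$. This gives $\sum_it_i|h_i|\le F(h)$ for all $h$ supported on $S$. If $S=\{i\}$, then $t_i\le F(e_i)<4$.

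Suppose that $|S|\ge2$. For $i\in S$, let $j_i$ be the first level at which the interval containing $i$ contains no other point of $S$. These intervals are disjoint, so $\sum_{i\in S}2^{-j_i}\le1$. Some other $i'\in S$ shares with $i$ its interval at level $j_i-1$. Therefore
$$t_i\le F(e_i-e_{i'})\le2\sum_{j\ge j_i}2^{-j/2}\le7\cdot2^{-j_i/2}.$$
Squaring and summing gives $\sum_it_i^2\le49$. ∎

## 5 Consequences for (accelerated) coordinate descent

### 5.1 Choice of the constants

With sampling probabilities proportional to $L_i^\alpha$, the rates in [1] contain the sum $\sum_iL_i^\alpha$. Here $\alpha=1$ for coordinate descent and $\alpha=1/2$ for the accelerated method, when distances are Euclidean. Let $S_\alpha^*(\varepsilon)$ be the infimum of this sum over all $L$ with $e_F(L)\le\varepsilon$. Let $\mathcal T$ be the convex hull of the vectors $(t_1^2,\dots,t_n^2)$, where $t$ is an ε-kink.

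**Corollary 1.** *For $\alpha>0$, put $\beta=\alpha/(1+\alpha)$ and $P_\alpha=\sup_{b\in\mathcal T}(\sum_ib_i^\beta)^{1+\alpha}$. Then*
$$(4\varepsilon)^{-\alpha}P_\alpha\le S_\alpha^*(\varepsilon)\le(2\Lambda_n/\varepsilon)^\alpha P_\alpha.$$

*Proof.* If $e_F(L)\le\varepsilon$ and $b\in\mathcal T$, then Hölder's inequality and Theorem 3 give
$$\Big(\sum_ib_i^\beta\Big)^{1+\alpha}\le\Big(\sum_i\frac{b_i}{L_i}\Big)^\alpha\sum_iL_i^\alpha\le(4\varepsilon)^\alpha\sum_iL_i^\alpha.$$

For the upper bound we may assume $P_\alpha<\infty$, so that $\mathcal T$ is bounded. Fix $\eta>0$. Let $b$ maximize $\sum_i(b_i+\eta)^\beta$ over the closure of $\mathcal T$, and let $m$ be the maximum. First-order optimality implies
$$\sum_ib_i'(b_i+\eta)^{\beta-1}\le m\qquad\forall b'\in\mathcal T.$$
Take $\lambda>2\Lambda_n/\varepsilon$ and $L_i=\lambda m(b_i+\eta)^{1-\beta}$. Then $Q_F(L,\varepsilon)\le1/\lambda$, so $e_F(L)\le\varepsilon$ by Theorem 3. Also $\sum_iL_i^\alpha=\lambda^\alpha m^{1+\alpha}$. Let $\eta\downarrow0$ and $\lambda\downarrow2\Lambda_n/\varepsilon$. ∎

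In particular, the kinks determine the best value of $\sum_i\sqrt{L_i}$ in (2) within a factor $(\ln n)^{1+o(1)}$.

### 5.2 Choice of the basis

Let $K$ be a compact convex subset of the Euclidean unit ball. Let $\omega$ be the average of $\sigma_K$ over the unit sphere, which is half the mean width of $K$.

**Corollary 2.** *Let $O$ be uniformly distributed in $SO(n)$. With probability at least $1-1/n$, every convex $F$ whose subgradients lie in $K$ satisfies*
$$L_{F\circ O}(\varepsilon)\le\frac{C\Lambda_n}{\varepsilon}\Big(\omega^2+\frac{\ln n}n\Big)\qquad\forall\varepsilon>0.$$
*For $F=\sigma_K$, every orthogonal $O$ satisfies $L_{F\circ O}(\varepsilon)\ge\omega^2/(4\varepsilon)$.*

*Proof.* For $|S|=k$, put $f_S(O)=\mathbb E_\xi\,\sigma_K(O\sum_{i\in S}\xi_ie_i)$. This function is 1-Lipschitz in the Frobenius norm and has mean $\omega\sqrt k$. Every 1-Lipschitz function $f$ on $SO(n)$ satisfies $\mathbb P(f>\mathbb Ef+s)\le e^{-ns^2/C}$ [20, Theorem 5.17]. There are at most $n^k$ sets of size $k$. A union bound shows that, with probability at least $1-1/n$,
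$$f_S(O)\le\sqrt{|S|}\,\Big(\omega+C\sqrt{(\ln n)/n}\Big)\qquad\forall S.$$
If $O^TK$ $t$-shatters $S$, then $|S|t\le f_S(O)$ by (13). Hence $|S|t^2\le C(\omega^2+(\ln n)/n)$.

Since $F(x+z)-F(x)\le\sigma_K(z)$, formula (5) shows that every ε-subdifferential of $F\circ O$ lies in $O^TK$. Lemma 3, applied after scaling, and (9) now give the upper bound.

For the lower bound, apply (8) to $\sigma_K\circ O$ with $L=\lambda\mathbf 1$ and $Z=sg$, where $g$ is standard Gaussian. Since $\mathbb E\|g\|\ge\sqrt{n/2}$, the gap is at least
$$\sup_{s\ge0}\Big(s\omega\sqrt{n/2}-\lambda ns^2/2\Big)=\frac{\omega^2}{4\lambda}.\qquad∎$$

Suppose that $\sigma_K$ is a norm with Lipschitz constant exactly one. Then $\omega^2\ge1/(Cn)$, so a random basis is optimal up to logarithms. For comparison, the Moreau envelope with parameter $\gamma$ has uniform error $\gamma/2$ and equals $\|x\|^2/(2\gamma)$ near the origin. At error $\varepsilon$ its coordinate constants are therefore $1/(2\varepsilon)$ in every basis. Up to logarithms, the optimal constants are smaller by the factor $\omega^2$, which can be as small as $O((\ln n)/n)$.

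### 5.3 Sums of absolute values

For $F(x)=\|Ax\|_1$, which includes the total variation term used in [1], a nearly optimal approximation is explicit. Assume that $A=(a_{ji})$ has no zero rows. For positive weights $w_j$, Nesterov's construction [2] gives the weighted Huber function
$$G_w(x)=\max_{\|u\|_\infty\le1}\Big\{\langle Ax,u\rangle-\tfrac12\sum_jw_ju_j^2\Big\}.$$
It satisfies (1) with $\varepsilon=\frac12\sum_jw_j$, and its $i$th coordinate constant is at most $\sum_ja_{ji}^2/w_j$.

**Corollary 3.** *Given $L$, let $w$ minimize $\frac12\sum_jw_j$ subject to $\sum_ja_{ji}^2/w_j\le L_i$ for all $i$. Then $G_w\in\mathcal S(L)$ has error at most $\frac\pi2e_F(L)$.*

*Proof.* The program is convex and strictly feasible. Its minimum is attained, because the constraints bound each $w_j$ away from zero. By Lagrange duality its value is
$$\sup_{s\ge0}\Big\{\sum_j\Big(\sum_is_ia_{ji}^2\Big)^{1/2}-\tfrac12\sum_is_iL_i\Big\}.$$
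In (8), give $Z_i$ the variance $\frac2\pi s_i$. The left side of (8) then equals $\frac2\pi$ times the expression in braces. ∎

## 6 Conclusions

We have characterized the coordinate Lipschitz constants that a uniform approximation of a finite convex function can have. The coordinate envelope is exactly optimal, and the ε-subdifferentials determine its constants within a factor of 8. For single coordinates, weighted $\ell_1$ minorants determine them within $(\ln n)^{2+o(1)}$, with a sharp exponent. We have not determined whether a power of $\ln\ln n$ is necessary in Theorem 3, or whether a nearly optimal approximation can always be evaluated in polynomial time.

## Appendix

**Proof of Lemma 1.** Write $\delta_vG(x)=G(x+v)+G(x-v)-2G(x)$. For every integer $m\ge1$,
$$\delta_{mv}G(x)=\sum_{|j|<m}(m-|j|)\,\delta_vG(x+jv).$$
The coefficients sum to $m^2$, so the assumed inequality extends to block vectors of any length.

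Fix $x$ and $i$, and let $g(h)=G(x+U_ih)$. Then $\frac{L_i}2\|h\|^2-g(h)$ is continuous and midpoint convex, hence convex. Its subdifferential and that of $g$ add up to $\{L_ih\}$, so $g$ is differentiable. It follows that
$$0\le g(h')-g(h)-\langle\nabla g(h),h'-h\rangle\le\tfrac{L_i}2\|h'-h\|^2\qquad\forall h,h'.$$
This is equivalent to $g$ being convex with $L_i$-Lipschitz gradient [3, Theorem 2.1.5]. Finally, a finite convex function that has all its partial derivatives is differentiable [19, Theorem 25.2]. Thus $G\in\mathcal S(L)$. ∎
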